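\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\V}{\mathcal V}
\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convex Control of Stochastic Evolution Equations with Jumps and Random Coefficients: Jump Activity and the Exact Regularity of the Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear stochastic evolution equations with random coefficients, controlled through the drift and a compensated Poisson integral. The costs are convex, strongly convex in the control, and have Lipschitz gradients. Let $\nu$ be the jump intensity, and let the coefficient of the control in the jump term be dominated by a bounded function $\gamma\in L^2(\nu)$. Fix $p>2$ and assume coercivity of order $p$. We prove that the value function has H\"older regularity of order $p$, for every unconstrained problem whose costs have bounded derivatives of all orders $\ge2$, if and only if $\eps^{p/(p-1)}\nu(\gamma>\eps)\to0$ as $\eps\downarrow0$. For truncated $\alpha$-stable noise this means $p<\alpha/(\alpha-1)$ when $\alpha>1$, and it is no restriction when $\alpha\le1$. We also find exact conditions for the $L^p$ stability of optimal pairs and for a bounded feedback gain, with convex control constraints allowed. The estimates do not depend on the dimension and require no nondegeneracy of the noise. If the control enters the Brownian term, regularity of every order $p>2$ can fail.
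\end{abstract}

\section{Introduction}

This paper is concerned with the controlled stochastic evolution equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)={}&[A(t)X(t)+F(t)u(t)+b(t)]dt+[B(t)X(t)+g(t)]dW(t)\\
&+\int_E[\Lambda(t,e)X(t-)+\Gamma(t,e)u(t)+\sigma(t,e)]\tilde\mu(de,dt),\\
X(0)={}&x,\qquad t\in[0,T],
\end{aligned}\right.
\end{equation}
in a Gelfand triple $V\subset H\subset V^*$, and with the value function
\[
\V(x)=\inf_{u}\E\Big[\int_0^Tl(t,X(t),u(t))dt+\Phi(X(T))\Big].
\]
Here $W$ is a Brownian motion and $\tilde\mu$ is a compensated Poisson random measure whose intensity $\nu$ may be infinite. The operators $A$ and $B$ may be unbounded in $H$, and the costs are convex. All the data are random, and they are merely measurable in $(t,\omega)$. We suppose that $\|\Gamma(t,e)\|\le K\gamma(e)$ for a fixed $\gamma\in L^2(\nu)$ with values in $[0,1]$.

The variational theory of equations with jumps goes back to Gy\"ongy and Krylov \cite{GK,G}; see \cite{BGV} for recent work. Tang and Meng \cite{TM} treated semilinear equations with random coefficients and finite $\nu$. They obtained a maximum principle, and a verification theorem under convexity. Equations with delay are studied in \cite{LW}. Such results describe the optimal pair as a square integrable solution of a Hamiltonian system. They do not tell us whether it has higher moments, or how smooth $\V$ is. The first question was raised for Brownian forward--backward equations by Yong \cite{Y}; see \cite{MY} for results under a smallness condition. The second underlies dynamic programming with random coefficients, whose classical verification theorems presuppose a smooth solution of the stochastic Hamilton--Jacobi--Bellman equation \cite{P,MDST}.

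The closest regularity results that we know concern order two. For Brownian noise and deterministic coefficients, de Feo, \'Swi\k{e}ch and Wessels \cite{FSW} proved $C^{1,1}$ regularity in Hilbert spaces, and Li and Yu \cite{LY} obtained classical solutions of the Bellman equation for finite dimensional linear--convex problems. Kramkov and S\^{\i}rbu \cite{KS} studied twice differentiability in utility maximization. With jumps and random coefficients, the finite dimensional quadratic case was solved through a Riccati equation by Zhang, Dong and Meng \cite{ZDM}.

Our aim is to determine exactly how much regularity holds beyond order two. For $p>2$ put $p'=p/(p-1)$. Assume coercivity of order $p$, strong convexity in the control, no control constraint, and bounded derivatives of the costs of each order $\ge2$. Theorem \ref{main} shows that $\V$ has H\"older regularity of order $p$ for all such data if and only if
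\begin{equation}\label{cond}
\lim_{\eps\downarrow0}\ \eps^{p'}\nu(\gamma>\eps)=0 .
\end{equation}
Let $\beta=\inf\{s>0:\int\gamma^sd\nu<\infty\}$ be the Blumenthal--Getoor index \cite{BG} of the controlled noise. The critical order of regularity is thus $\beta/(\beta-1)$ if $\beta>1$, and it is infinite if $\beta\le1$. It does not depend on the horizon, the dimension or the size of the coefficients. When \eqref{cond} fails, there is a scalar counterexample. Theorem \ref{second} gives two related equivalences. Theorem \ref{brown} shows that the control cannot be admitted into the Brownian term.

The exponent has a simple heuristic meaning. Jumps of size above $\eps$ can reveal a random coefficient within time $1/n$, where $n=\nu(\gamma>\eps)$. Hedging against that information calls for a control of size $\eps n$. The time integral of its $p$-th power is then $(\eps^{p'}n)^{p-1}$.

The main step of the proof is a pointwise bound on the difference of two optimal controls. Convexity gives a sign to the contribution of the large jumps, and \eqref{cond} makes that of the small jumps a perturbation. We combine this with three classical devices: Garsia's passage from conditional energy bounds to moments \cite{Ga}, the $2n+1$ rule of variational perturbation theory, and the converse of Taylor's theorem.

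Section 2 fixes notation, and Section 3 gives estimates for the state equation. The control problem and the main results are stated in Section 4. Section 5 treats the adjoint equation. Sections 6 and 7 prove sufficiency, and Section 8 proves necessity. Section 9 applies the results to a Cauchy problem.

\section{Notations and Preliminaries}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathscr F,\PP)$. Let $\mu$ be an independent Poisson random measure on $E\times[0,T]$ with intensity $\nu(de)dt$, where $\nu$ is a $\sigma$-finite measure on a standard Borel space $E$. Put $\tilde\mu=\mu-\nu\,dt$. The filtration $\{\mathscr F_t\}$ is the augmented one generated by $W$ and $\mu$, and $\E_\tau=\E[\,\cdot\,|\mathscr F_\tau]$. Every real martingale is a constant plus stochastic integrals against $W$ and $\tilde\mu$ \cite[Chapter III]{JS}. We fix a measurable $\gamma:E\to[0,1]$ with $\int\gamma^2d\nu<\infty$.

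The spaces $V,H,U$ are real separable Hilbert spaces, with $V$ densely and continuously embedded in $H$. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norms and inner products of $H$, $U$ and $H\times U$, and $\langle\cdot,\cdot\rangle$ for the duality of $V^*$ and $V$. For a Hilbert space $\mathcal X$, let $M^2(\mathcal X)$ and $M^{\nu,2}(\mathcal X)$ consist of the predictable $\mathcal X$-valued maps that are square integrable for $dt\,d\PP$ and $d\nu\,dt\,d\PP$, respectively. Maps that agree almost everywhere are identified. The norm of $L^q(\nu)$ is $\|\cdot\|_{\nu,q}$.

To treat running and terminal terms together, let $\mm$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Let $\LL^q$ consist of the $H\times U$-valued processes $z$ that are predictable on $[0,T)$, have an $\mathscr F_T$-measurable value in $H\times\{0\}$ at $T$, and satisfy
\[
\|z\|_q^q=\E\int_{[0,T]}|z|^qd\mm<\infty .
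\]
Controls are set equal to zero at time $T$.

For $p>2$ let $k=\lceil p\rceil-1$. A function on $H$ belongs to $\mathcal C^p$ if it is $k$ times Fr\'echet differentiable and its $k$-th derivative is H\"older continuous with exponent $p-k\in(0,1]$. For integer $p$ this is the class $C^{p-1,1}$.

We recall the It\^o formula of \cite{GK}.

\begin{lem}\label{ito}
Let $Y\in M^2(V)$ satisfy $dY=\alpha\,dt+\zeta\,dW+\int_Ej\,\tilde\mu(de,dt)$ in $V^*$, where $Y(0)\in H$, $\alpha\in M^2(V^*)$, $\zeta\in M^2(H)$ and $j\in M^{\nu,2}(H)$. Then $Y$ has a c\`adl\`ag version in $H$ with $\E\sup_t|Y(t)|^2<\infty$, and
\[
d|Y|^2=\big[2\langle\alpha,Y\rangle+|\zeta|^2+\|j\|_{\nu,2}^2\big]dt+2(Y,\zeta)dW+\int_E\big[|j|^2+2(Y(t-),j)\big]\tilde\mu(de,dt).
\]
\end{lem}

Condition \eqref{cond} will be used through the following elementary inequality of Lorentz type.

\begin{lem}\label{lorentz}
Let $q>2$ and $\omega_\eps=\sup_{0<s\le\eps}s^{q'}\nu(\gamma>s)$. If $\varphi\in L^2(\nu)$ and $0\le\varphi\le\lambda$, then
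\[
\Big(\int_{\{\gamma\le\eps\}}\gamma\varphi\,d\nu\Big)^q\le C_q\,\omega_\eps^{q-1}\lambda^{q-2}\|\varphi\|_{\nu,2}^2 .
\]
\end{lem}

\begin{proof}
For measurable $S\subset\{\gamma\le\eps\}$,
\[
\int_S\gamma\,d\nu\le\int_0^\infty\min\{\nu(S),\omega_\eps s^{-q'}\}ds=q\,\omega_\eps^{1/q'}\nu(S)^{1/q}.
\]
Take $S=\{\gamma\le\eps,\ \varphi>s\}$, whose measure is at most $s^{-2}\|\varphi\|_{\nu,2}^2$, and integrate over $0<s<\lambda$. The integral converges because $q>2$.
\end{proof}

\section{Stochastic Evolution Equation with Jumps}

From now on $p>2$ is fixed.

\begin{ass}\label{A1}
The processes $A,B,F$ take values in $\mathscr L(V,V^*)$, $\mathscr L(V,H)$, $\mathscr L(U,H)$. The maps $\Lambda,\Gamma$ take values in $\mathscr L(H,H)$, $\mathscr L(U,H)$. All are weakly predictable and bounded in norm by $K$, and
\[
\int_E\|\Lambda(t,e)\|^2\nu(de)\le K,\qquad\|\Gamma(t,e)\|\le K\gamma(e).
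\]
Moreover $b,g\in M^2(H)$ and $\sigma\in M^{\nu,2}(H)$. There is $\kappa>0$ such that, for all $(t,\omega)$ and $x\in V\setminus\{0\}$,
\begin{equation}\label{coer}
2\langle Ax,x\rangle+|Bx|^2+(p-2)\frac{(Bx,x)^2}{|x|^2}\le K|x|^2-\kappa\|x\|_V^2 .
\end{equation}
\end{ass}

We call \eqref{coer} coercivity of order $p$; it is the condition of \cite{GHV}. If $|(Bx,x)|\le C|x|^2$, it follows for every $p$ from the usual coercivity. Usual coercivity alone does not give higher moments even for the uncontrolled equation \cite{BV}.

Let $\mathcal S(y)$ be the set of pairs $z=(Y,v)$ such that $v\in M^2(U)$ and $Y$ solves \eqref{state} with control $v$, initial value $y$, and $b=g=\sigma=0$.

\begin{lem}
Let Assumption \ref{A1} hold. For $x\in H$ and $u\in M^2(U)$, equation \eqref{state} has a unique solution in $M^2(V)$. If $z=(Y,v)\in\mathcal S(y)$, $\tau\le T$ is a stopping time and $2\le q\le p$, then
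\begin{align}
\E_\tau\int_{[\tau,T]}|z|^2d\mm&\le C\Big(|Y(\tau)|^2+\E_\tau\int_\tau^T|v|^2dt\Big),\label{f2}\\
\E\sup_{t\le\tau}|Y(t)|^q&\le C\Big(|y|^q+\E\int_0^\tau|v|^qdt\Big).\label{fq}
\end{align}
\end{lem}

\begin{proof}
Existence and uniqueness are the standard result for coercive linear equations \cite{G,BGV}. For \eqref{f2}, apply Lemma \ref{ito} from time $\tau$ on, multiply by the indicator of an event in $\mathscr F_\tau$, and use \eqref{coer} and Gr\"onwall's inequality.

For \eqref{fq} we may replace $v$ by $v1_{[0,\tau]}$ and take $\tau=T$. Put $\rho=(\eps+|Y|^2)^{1/2}$ and $j=\Lambda Y(t-)+\Gamma v$. The second order Taylor remainder in a jump of $\rho^q$ is at most $C(\rho(t-)^{q-2}|j|^2+|j|^q)$. Its $\nu$-integral is at most $C(\rho(t-)^q+|v|^q)$. By \eqref{coer}, the drift of $\rho^q$ is therefore bounded above by
\[
-\kappa\rho^{q-2}\|Y\|_V^2+C(\rho^q+|v|^q).
\]
Localization and Gr\"onwall's inequality give
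\[
\sup_t\E\rho(t)^q+\E\int_0^T\rho^{q-2}\|Y\|_V^2dt\le C\Big(\rho(0)^q+\E\int_0^T|v|^qdt\Big).
\]
By Davis' inequality, the expected supremum of the first order martingale terms is at most
\[
C\,\E\Big(\int_0^T\rho^{2q-2}\big(\|Y\|_V^2+\|j\|_{\nu,2}^2\big)dt\Big)^{1/2}
\le\frac12\E\sup_t\rho^q+C\,\E\int_0^T\rho^{q-2}\big(\|Y\|_V^2+\|j\|_{\nu,2}^2\big)dt .
\]
The sum of the Taylor remainders is estimated through its compensator. After localization we absorb the first term on the right, and then let $\eps\downarrow0$.
\end{proof}

\section{Formulation of the Control Problem and Main Results}

Let $\mathscr U\subset U$ be nonempty, closed and convex. A control is admissible if it lies in $M^2(U)$ and takes values in $\mathscr U$. For $z=(x,u)$ put $L(t,z)=l(t,x,u)$ when $t<T$, and $L(T,z)=\Phi(x)$.

\begin{ass}\label{A2}
For each $(x,u)\in H\times U$, the process $l(\cdot,x,u)$ is predictable and $\Phi(x)$ is $\mathscr F_T$-measurable. For each $(t,\omega)$, the function $L$ is Fr\'echet differentiable with $K$-Lipschitz gradient $\nabla L$. There is $\delta>0$ such that $l-\frac\delta2|u|^2$ is convex in $(x,u)$, and $\Phi$ is convex. Finally, $L(\cdot,0)$ is $\mm\otimes\PP$-integrable and $\nabla L(\cdot,0)\in\LL^2$.
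\end{ass}

The next assumption is needed only for the regularity of the value function.

\begin{ass}\label{A3}
$\mathscr U=U$, and $L$ is infinitely Fr\'echet differentiable in $z$. For each $i\ge2$, the derivative $D^iL$ is bounded uniformly in $(t,\omega,z)$.
\end{ass}

\begin{pro}\label{prob}
Given $x\in H$ and $f\in\LL^2$, minimize
\[
J(x,f;u)=\E\int_{[0,T]}\big[L(t,Z(t))+(f(t),Z(t))\big]\mm(dt)
\]
over admissible controls, where $Z=(X,u)$ and $X$ solves \eqref{state}.
\end{pro}

The functional is continuous and strongly convex on $M^2(U)$. It therefore has a unique optimal pair $Z^{x,f}$. For $f=0$ we write $Z^x=(X^x,u^x)$, and the minimum is $\V(x)$.

In the following statements $T,\nu,\gamma$ and $p$ are fixed. The \emph{data} are the spaces, the coefficients, the costs and $\mathscr U$, with arbitrary constants in the assumptions.

\begin{thm}[{\bf Exact regularity}]\label{main}
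The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{cond} holds.
\item[(b)] For all data satisfying Assumptions \ref{A1} and \ref{A2}, there is $C$ such that $\|Z^x-Z^{x'}\|_p\le C|x-x'|$ for all $x,x'\in H$.
\item[(c)] For all data satisfying Assumptions \ref{A1}, \ref{A2} and \ref{A3}, $\V\in\mathcal C^p$.
\end{enumerate}
If (a) holds, the constant in (b) and the H\"older constant in (c) depend only on $T,\nu,\gamma,p$ and the constants in the assumptions. If (a) fails, then (b) and (c) fail for the scalar equation $dX=u\int_E\gamma(e)\tilde\mu(de,dt)$ with suitable random costs.
\end{thm}

\begin{thm}\label{second}
Consider the class of data satisfying Assumptions \ref{A1} and \ref{A2}.
\begin{enumerate}
\item[(i)] An estimate $\|Z^{x,f}-Z^{x',f'}\|_p\le C(|x-x'|+\|f-f'\|_p)$ holds for every member of the class if and only if $\gamma\in L^{p'}(\nu)$.
\item[(ii)] An estimate $|u^x(t)-u^{x'}(t)|\le C|X^x(t)-X^{x'}(t)|$, $dt\,d\PP$-a.e., holds for every member of the class if and only if $\gamma\in L^1(\nu)$.
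\end{enumerate}
Here $C$ is deterministic and independent of $x,x',f,f'$.
\end{thm}

\begin{thm}\label{brown}
For the system $dX_1=0$, $dX_2=u\,dW$ in $\R^2$, there are costs satisfying Assumptions \ref{A2} and \ref{A3} such that, for every $p>2$, the estimate in (b) fails and $\V\notin\mathcal C^p$.
\end{thm}

\begin{rem}
Any admissible pair $Z^0$ is optimal for $f=-\nabla L(Z^0)$. Suppose that $\gamma\in L^{p'}(\nu)$ and $\nabla L(\cdot,0)\in\LL^p$. Theorem \ref{second}(i) then shows that $Z^x\in\LL^p$ as soon as one admissible pair starting from $x$ is in $\LL^p$.
\end{rem}

\begin{rem}
At a later time $t$ the value function is random. On the canonical space, freezing the noise up to $t$ gives, for almost every past, a problem on $[t,T]$ that satisfies the same assumptions. Under (a), its value function is thus in $\mathcal C^p$ with a H\"older constant independent of $t$ and of the past.
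\end{rem}

\section{Estimates for the Adjoint Equation}

Assumptions \ref{A1} and \ref{A2} are in force in Sections 5--7. For $\phi=(\phi^1,\phi^2)\in\LL^2$ consider the adjoint equation
\begin{equation}\label{adj}
\left\{\begin{aligned}
d\pi&=-\Big[A^*\pi+B^*\chi+\int_E\Lambda^*r\,d\nu+\phi^1\Big]dt+\chi\,dW+\int_Er\,\tilde\mu(de,dt),\\
\pi(T)&=\phi^1(T),
\end{aligned}\right.
\end{equation}
and put $\mathcal G\phi=\phi^2+F^*\pi+\int_E\Gamma^*r\,d\nu$.

\begin{lem}
Equation \eqref{adj} has a unique solution $(\pi,\chi,r)\in M^2(V)\times M^2(H)\times M^{\nu,2}(H)$. For every stopping time $\tau\le T$ and every $z=(Y,v)\in\mathcal S(y)$,
\begin{gather}
|\pi(\tau)|^2+\E_\tau\int_\tau^T\|r\|_{\nu,2}^2dt\le C\,\E_\tau\int_{[\tau,T]}|\phi|^2d\mm,\label{b2}\\
\E_\tau\int_{[\tau,T]}(\phi,z)d\mm=(\pi(\tau),Y(\tau))+\E_\tau\int_\tau^T(\mathcal G\phi,v)dt.\label{dual}
\end{gather}
\end{lem}

\begin{proof}
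Use $2(B\pi,\chi)\le(1+\eps)|B\pi|^2+(1+\eps)^{-1}|\chi|^2$ with $\eps$ small. Together with \eqref{coer}, this gives $c>0$ such that
\[
2\langle A\pi,\pi\rangle+2(B\pi,\chi)+2\int_E(\Lambda\pi,r)d\nu-|\chi|^2-\|r\|_{\nu,2}^2
\le C|\pi|^2-c\big(\|\pi\|_V^2+|\chi|^2+\|r\|_{\nu,2}^2\big).
\]
Lemma \ref{ito}, applied to $e^{Ct}|\pi|^2$ with $C$ large, gives \eqref{b2} and uniqueness. The Galerkin approximations are finite dimensional backward equations with Lipschitz generators, so they are solvable \cite{TL}. The same inequality bounds them in the solution space. By linearity, a weak limit solves \eqref{adj}. Identity \eqref{dual} is the polarized It\^o formula for $(\pi,Y)$.
\end{proof}

For an optimal pair $Z^{x,f}=(X,u)$, take $\phi=\nabla L(Z^{x,f})+f$. Convex variation and \eqref{dual} give, as in \cite{TM}, the minimum condition
\begin{equation}\label{mp}
(\mathcal G\phi,w-u)\ge0\quad\text{for all }w\in\mathscr U,\qquad dt\,d\PP\text{-a.e.}
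\end{equation}

We now compare two optimal pairs. Until the end of Section 6, set
\[
z=(Y,v)=Z^{x,f}-Z^{x',f'},\qquad h=f-f',\qquad\phi=\nabla L(Z^{x,f})-\nabla L(Z^{x',f'})+h,
\]
and let $(\pi,\chi,r)$ solve \eqref{adj} for this $\phi$. Then $z\in\mathcal S(x-x')$. Assumption \ref{A2} and \eqref{mp} give
\begin{equation}\label{mono}
|\phi|\le K|z|+|h|,\qquad(\phi,z)\ge\delta|v|^2-|h||z|,\qquad(\mathcal G\phi,v)\le0 .
\end{equation}
Let $N\ge0$ be the c\`adl\`ag process defined by $N(t)^2=\E_t\int_{[0,T]}|h|^2d\mm$.

\begin{lem}\label{condlem}
For every stopping time $\tau\le T$,
\begin{equation}\label{energy}
\E_\tau\int_{[\tau,T]}|z|^2d\mm+\E_\tau\int_\tau^T\|r\|_{\nu,2}^2dt\le C\big(|Y(\tau)|+N(\tau)\big)^2 .
\end{equation}
Moreover, almost surely and at all times,
\begin{equation}\label{cone}
|\pi|\le C(|Y|+N),\qquad(\pi,Y)\ge-CN(|Y|+N).
\end{equation}
\end{lem}

\begin{proof}
Put $\zeta^2=\E_\tau\int_{[\tau,T]}|z|^2d\mm$, and evaluate $\pi,Y,N$ at $\tau$. By \eqref{b2}, \eqref{dual} and \eqref{mono},
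\[
|\pi|^2+\E_\tau\int_\tau^T\|r\|_{\nu,2}^2dt\le C(\zeta+N)^2,\qquad(\pi,Y)\ge\delta\,\E_\tau\int_\tau^T|v|^2dt-N\zeta .
\]
Hence \eqref{f2} gives $\zeta^2\le C\big(|Y|^2+|Y|(\zeta+N)+N\zeta\big)$, so that $\zeta\le C(|Y|+N)$. All the assertions at time $\tau$ follow. By right continuity, \eqref{cone} holds at all times outside a single null set.
\end{proof}

\section{Continuous Dependence of Optimal Pairs}

\subsection{A Pointwise Bound for the Control}

Let $\vartheta(t,e)$ be the integrand against $\tilde\mu$ in the representation of the martingale $N^2$. Define the predictable maps
\[
Y^e=Y(t-)+\Lambda(t,e)Y(t-)+\Gamma(t,e)v(t),\quad\pi^e=\pi(t-)+r(t,e),\quad N^e=\sqrt{(N(t-)^2+\vartheta(t,e))^+}.
\]
At an atom $(t,e)$ of $\mu$ they equal $Y(t)$, $\pi(t)$ and $N(t)$. Put
\[
N^*(t)=\sup_{s<t}N(s),\qquad a(t)=|Y(t-)|+N^*(t),\qquad n(t,e)=N^e1_{\{N^e>2N^*(t)\}}.
\]
Thus $N^e\le2a+n$, and $n=0$ if $h=0$.

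Along the atoms of $\mu$, each nonzero value of $n$ is more than twice every earlier one, and none exceeds $\sup_tN(t)$. Summing a geometric series and using Doob's inequality, we get for $q>2$
\begin{equation}\label{nest}
\E\int_0^T\|n\|_{\nu,q}^qdt=\E\int_0^T\!\!\int_En^q\,d\mu\le2\,\E\sup_tN(t)^q\le C\|h\|_q^q .
\end{equation}

\begin{lem}\label{point}
Let $q>2$. There are constants $C,C_1$ such that, for every sufficiently small $\eps>0$ and some $C_\eps$,
\[
|v|\le C_\eps\big(a+|h|+\|n\|_{\nu,q}\big)+C\int_E\gamma n\,d\nu+C\int_{\{\gamma\le\eps\}}\gamma\min\{|r|,C_1a\}\,d\nu
\]
holds $dt\,d\PP$-a.e.
\end{lem}

\begin{proof}
The set of $(t,\omega,e)$ on which $(Y^e,\pi^e,N^e)$ violates \eqref{cone} is predictable, and almost surely it contains no atom of $\mu$. By the compensation formula it is $d\nu\,dt\,d\PP$-null. Inequalities \eqref{cone} hold for the left limits as well. Consequently, almost everywhere,
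\begin{equation}\label{rbound}
|r|\le C_1(a+n+\gamma|v|)
\end{equation}
and
\begin{equation}\label{rsign}
\begin{aligned}
(r,\Gamma v)&=(\pi^e,Y^e)-(\pi^e,Y(t-)+\Lambda Y(t-))-(\pi(t-),\Gamma v)\\
&\ge-C(a+n)(a+n+|v|).
\end{aligned}
\end{equation}
The lower bound in \eqref{rsign} contains no term in $|v|^2$.

The first two inequalities in \eqref{mono} and the bound on $\pi$ give
\[
(\phi^2+F^*\pi,v)=(\phi,z)-(\phi^1,Y)+(\pi,Fv)\ge\tfrac\delta2|v|^2-C(a^2+|h|^2).
\]
The third inequality in \eqref{mono} therefore yields
\begin{equation}\label{start}
\tfrac\delta2|v|^2\le C(a^2+|h|^2)-\int_E(r,\Gamma v)d\nu .
\end{equation}
The set $\{\gamma>\eps\}$ has finite measure. By \eqref{rsign} and the inequalities of Young and H\"older,
\[
-\int_{\{\gamma>\eps\}}(r,\Gamma v)d\nu\le\tfrac\delta8|v|^2+C_\eps\big(a^2+\|n\|_{\nu,q}^2\big).
\]
On its complement we use $|r|\le\min\{|r|,C_1a\}+C_1n+C_1\gamma|v|$, which follows from \eqref{rbound}. This gives
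\[
-\int_{\{\gamma\le\eps\}}(r,\Gamma v)d\nu\le K|v|\int_{\{\gamma\le\eps\}}\gamma\big(\min\{|r|,C_1a\}+C_1n\big)d\nu+KC_1|v|^2\int_{\{\gamma\le\eps\}}\gamma^2d\nu .
\]
For small $\eps$ the last term is at most $\frac\delta8|v|^2$. Insert both bounds in \eqref{start} and solve the resulting quadratic inequality for $|v|$.
\end{proof}

\subsection{The Moment Estimate}

\begin{thm}\label{Lq}
Let $2<q\le p$. Suppose either that $\gamma\in L^{q'}(\nu)$, or that $f=f'$ and $\eps^{q'}\nu(\gamma>\eps)\to0$ as $\eps\downarrow0$. Then
\[
\|Z^{x,f}-Z^{x',f'}\|_q\le C\big(|x-x'|+\|f-f'\|_q\big).
\]
For $q=2$ the estimate holds with no further condition on $\gamma$.
\end{thm}

\begin{proof}
The case $q=2$ is \eqref{energy} with $\tau=0$. Let $q>2$, and assume that $\mathcal D=|x-x'|^q+\|h\|_q^q$ is finite.

In both cases the quantity $\omega_\eps$ of Lemma \ref{lorentz} tends to zero; in the first case this follows by dominated convergence. In both cases also $\int\gamma n\,d\nu\le C\|n\|_{\nu,q}$, either by H\"older's inequality or because $n=0$. Put
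\[
S(t)=\sup_{s\le t}|Y(s)|+\sup_{s\le t}N(s),
\]
so that $a\le S$. Lemmas \ref{point} and \ref{lorentz} give
\begin{equation}\label{key}
|v|^q\le C_\eps\big(S^q+|h|^q+\|n\|_{\nu,q}^q\big)+C\omega_\eps^{q-1}S^{q-2}\|r\|_{\nu,2}^2,
\end{equation}
where $C$ does not depend on $\eps$. In particular $\int_0^T|v|^qdt<\infty$ almost surely.

We claim that, for every stopping time $\tau\le T$,
\begin{equation}\label{garsia}
\E\int_0^\tau S^{q-2}\|r\|_{\nu,2}^2dt\le C\,\E S(\tau)^q .
\end{equation}
Let $\tau^\lambda=\inf\{t:S(t)>\lambda\}\wedge T$. The event $\{\tau^\lambda<\tau\}$ belongs to $\mathscr F_{\tau^\lambda}$. On it we have $S(\tau^\lambda)\le S(\tau)$ and $S(\tau)>\lambda$. By \eqref{energy},
\[
\E\int_0^\tau1_{\{S>\lambda\}}\|r\|_{\nu,2}^2dt\le\E\Big[1_{\{\tau^\lambda<\tau\}}\int_{\tau^\lambda}^T\|r\|_{\nu,2}^2dt\Big]\le C\,\E\big[S(\tau)^21_{\{S(\tau)>\lambda\}}\big].
\]
Multiplying by $(q-2)\lambda^{q-3}$ and integrating in $\lambda$ proves \eqref{garsia}.

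Now let $\tau_i=\inf\{t:\int_0^t|v|^qds\ge i\}\wedge T$ and $I_i(t)=\E\int_0^{t\wedge\tau_i}|v|^qds$, which is finite. By \eqref{fq} and \eqref{nest},
\[
\E S(t\wedge\tau_i)^q\le C(\mathcal D+I_i(t)).
\]
Integrating \eqref{key} and using \eqref{nest} and \eqref{garsia}, we obtain
\[
I_i(t)\le C_\eps\mathcal D+C_\eps\int_0^tI_i(s)ds+C\omega_\eps^{q-1}I_i(t).
\]
Choose $\eps$ with $C\omega_\eps^{q-1}\le\frac12$. Gr\"onwall's inequality gives $I_i(T)\le C\mathcal D$. Let $i\to\infty$ and apply \eqref{fq} once more.
\end{proof}

Theorem \ref{Lq} proves (a)$\Rightarrow$(b) in Theorem \ref{main} and the sufficiency in Theorem \ref{second}(i). If $h=0$ and $\gamma\in L^1(\nu)$, Lemma \ref{point} reads $|v|\le C|Y(t-)|$. This is the sufficiency in Theorem \ref{second}(ii).

\section{Regularity of the Value Function}

We expand the optimal pair only to about half the order required of $\V$. The terms of this expansion all lie in spaces covered by Theorem \ref{Lq}.

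\begin{lem}\label{taylor}
Let Assumption \ref{A3} and \eqref{cond} hold, and let $k=\lceil p\rceil-1$. For each $x\in H$ there is a continuous polynomial $P_x$ on $H$, of degree at most $k$, such that
\[
|\V(x+y)-P_x(y)|\le C|y|^p\qquad\text{for all }y\in H.
\]
The constant does not depend on $x$.
\end{lem}

\begin{proof}
Put $Z=Z^x$ and $R=D^2L(Z)$. Since the control is unconstrained,
\begin{equation}\label{euler}
\E\int(\nabla L(Z),w)d\mm=0,\qquad w\in\mathcal S(0).
\end{equation}
The cost $\frac12(Rz,z)$ satisfies Assumption \ref{A2} with the same constants. Let $\mathcal T(y,f)\in\mathcal S(y)$ be the optimal pair of Problem \ref{prob} for this cost and $b=g=\sigma=0$. The map $\mathcal T$ is linear and is characterized by
\begin{equation}\label{lin}
\E\int(R\,\mathcal T(y,f)+f,w)d\mm=0,\qquad w\in\mathcal S(0).
\end{equation}
Condition \eqref{cond} implies $\gamma\in L^{q'}(\nu)$ for $2\le q<p$. Theorem \ref{Lq} thus gives
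\begin{equation}\label{Tb}
\|\mathcal T(y,0)\|_p\le C|y|,\qquad\|\mathcal T(0,f)\|_q\le C_q\|f\|_q\quad(2\le q<p).
\end{equation}

Let $n=\lfloor p/2\rfloor$. Define $z_1=\mathcal T(y,0)$ and $f_1=0$. For $2\le j\le n$ define
\[
f_j=\sum_{i=2}^j\frac1{i!}\sum_{j_1+\dots+j_i=j}D^i(\nabla L)(Z)[z_{j_1},\dots,z_{j_i}],\qquad z_j=\mathcal T(0,f_j).
\]
Here and below the indices $j_1,\dots,j_i$ range over $\{1,\dots,n\}$. Note that $p/j\ge2$. By \eqref{Tb}, H\"older's inequality and induction, $z_j$ is a homogeneous polynomial of degree $j$ in $y$ with values in $\LL^{p/j}$, and $\|z_j\|_{p/j}\le C|y|^j$. Set
\[
\hat Z=Z+\sum_{j=1}^nz_j,\qquad\varrho=\sum_{j=1}^n|z_j|^{1/j}.
\]
Then $\hat Z$ is an admissible pair starting from $x+y$, and $\E\int\varrho^pd\mm\le C|y|^p$. Denote the cost of $\hat Z$ by $\hat J$.

We first show that $\hat Z$ is nearly optimal. Consider the residual
\[
\mathcal R=\nabla L(\hat Z)-\nabla L(Z)-\sum_{j=1}^n(Rz_j+f_j).
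\]
Where $\varrho\le1$, Taylor's formula gives $|\mathcal R|\le C\varrho^{n+1}$. Where $\varrho>1$, the Lipschitz continuity of $\nabla L$ and the definition of $f_j$ give $|\mathcal R|\le C\varrho^n$. Since $n\le p/2\le n+1$, we have $|\mathcal R|^2\le C\varrho^p$ everywhere.

By \eqref{euler} and \eqref{lin}, $\E\int(\nabla L(\hat Z),w)d\mm=\E\int(\mathcal R,w)d\mm$ for all $w\in\mathcal S(0)$. By strong convexity and \eqref{f2}, the cost of $\hat Z+w$ is therefore at least $\hat J-\|\mathcal R\|_2\|w\|_2+c\|w\|_2^2$ for some $c>0$. Hence
\begin{equation}\label{near}
0\le\hat J-\V(x+y)\le C\|\mathcal R\|_2^2\le C|y|^p .
\end{equation}

It remains to expand $\hat J$. For $2\le j\le k$ put
\[
c_j=\sum_{i=2}^j\frac1{i!}\sum_{j_1+\dots+j_i=j}D^iL(Z)[z_{j_1},\dots,z_{j_i}].
\]
Then $|c_j|\le C\varrho^j$. The expression
\[
L(\hat Z)-L(Z)-(\nabla L(Z),\hat Z-Z)-\sum_{j=2}^kc_j
\]
is bounded in absolute value by $C\varrho^{k+1}$ where $\varrho\le1$, and by $C(\varrho^{2n}+\varrho^k)$ where $\varrho>1$. In both regions it is at most $C\varrho^p$. By \eqref{euler}, it follows that $|\hat J-P_x(y)|\le C|y|^p$ for
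\[
P_x(y)=\V(x)+\E\int\Big[(\nabla L(Z),z_1)+\sum_{j=2}^kc_j\Big]d\mm .
\]
H\"older's inequality shows that $P_x$ is a continuous polynomial. Together with \eqref{near}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(c) in Theorem \ref{main}]
By Lemma \ref{taylor}, the polynomial $w\mapsto P_{x+y}(w)-P_x(y+w)$ is bounded by $C|y|^p$ on the ball $|w|\le|y|$. Restriction to lines and polarization bound its derivatives at $0$, with constants depending only on $k$. Writing $\V_j(x)=D^jP_x(0)$, we get
\[
\|\V_j(x+y)-D^jP_x(y)\|\le C|y|^{p-j},\qquad0\le j\le k .
\]
For $j<k$ we have $p-j>1$, so $\V_j$ is Fr\'echet differentiable with derivative $\V_{j+1}$. Since $\V_0=\V$, it follows that $D^k\V=\V_k$. The case $j=k$ is the required H\"older estimate.
\end{proof}

\section{Necessity of the Conditions}

Fix an even function $\psi\in C^\infty(\R)$ that vanishes on $[-1,1]$, with $\psi(2)>0$, $0\le\psi''\le1$ and $\psi''$ of compact support. Then $\psi(s)\le|s|^q$ for every $q\ge2$. Since $(\psi')^2\le2\psi$, the function $\sqrt{2\psi}$ is $1$-Lipschitz, and so
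\begin{equation}\label{psi}
\psi(s)\le2\psi(s')+|s-s'|^2 .
\end{equation}
In Sections 8.1 and 8.2 we take $V=H=U=\mathscr U=\R$ and
\[
dX=u\,dM,\qquad M(t)=\int_0^t\!\!\int_E\gamma\,d\tilde\mu,\qquad m=\int_E\gamma^2d\nu,\qquad c=2+2m .
\]

\subsection{Completion of the Proof of Theorem \ref{main}}

Suppose that $\limsup_{\eps\downarrow0}\eps^{p'}\nu(\gamma>\eps)>2c_0>0$. We construct a bounded solution of a Riccati equation forward in time and use its terminal value as a cost coefficient. The construction proceeds in stages. Each stage doubles a lower bound for the $p$-th moment of the optimal state.

\emph{Step 1: parameters.} Choose $\eps_0>0$ such that $E_0=\{\gamma>\eps_0\}$ has measure $n_0>0$. Choose $G\ge1$ with
\begin{equation}\label{G}
\frac{n_0e^{-n_0-1}}4\Big(\frac{\eps_0}{4c}\Big)^p(c_0G)^{p-1}\ge2 .
\end{equation}
Let $t_k=T(1-2^{1-k})$ for $k\ge1$. For a set $E_k=\{\eps_k<\gamma\le\eps_k'\}$ with $\eps_k'\le\eps_0$, put
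\[
n_k=\nu(E_k),\quad a_k=\int_{E_k}\gamma\,d\nu,\quad\theta_k=\int_{E_k}\gamma^2d\nu,\quad h_k=\frac1{Gn_k},\quad\lambda_k=\frac{Ga_k}c .
\]
We choose these sets inductively so that
\begin{equation}\label{choice}
G\theta_k\le2^{-k}\min_{j<k}y_j^p,\qquad a_k^p\ge c_0^{p-1}n_k,\qquad h_k<\min\{1,t_{k+1}-t_k\},\qquad\lambda_k\eps_0\ge8 .
\end{equation}
Here $y_0=1$, and $y_j\in(0,1/j]$ will be specified in Step 4 in terms of $E_1,\dots,E_j$ alone.

To achieve \eqref{choice}, first take $\eps_k'$ small enough for the first condition. There are then arbitrarily small $\eps_k$ with $\eps_k^{p'}n_k\ge c_0$. Since $a_k\ge\eps_kn_k$, they satisfy the second condition. Along them $n_k$ and $a_k$ tend to infinity, which gives the last two.

From $a_k^2\le\theta_kn_k$, $c\ge2$ and $c^2\ge16m$ we obtain
\begin{equation}\label{small}
c\lambda_k^2h_k\le\tfrac12,\qquad m\lambda_k^2h_k\le\tfrac1{16}G\theta_k .
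\end{equation}

\emph{Step 2: a quadratic problem.} We define a process $P$ with $P(0)=2$. The first stage is always entered. If stage $k$ is entered, then $P(t_k)=2$. Let $\sigma_k$ be the time of the first atom of $\mu$ in $E_k$ after $t_k$. Call the interval $(t_k,(t_k+h_k)\wedge\sigma_k]$ \emph{active}, and on it let
\[
dP=c\lambda_k^2dt+G\,\tilde\mu(E_k,dt).
\]
By \eqref{small}, $P(t-)\in[1,2]$ on this interval. There are now two cases.

If $\sigma_k\le t_k+h_k$, no further stage is entered, and $P$ stays constant after $\sigma_k$.

Otherwise $P(t_k+h_k)$ equals the number $b_k=1+c\lambda_k^2h_k\in[1,\frac32]$. Let $A_k$ be an event of probability $b_k/2$ determined by $W(t_{k+1})-W(t_k+h_k)$. Set $P(t)=2\,\PP(A_k|\mathscr F_t)$ on $[t_k+h_k,t_{k+1}]$. On $A_k$ the next stage is entered. On its complement $P$ stays at zero from time $t_{k+1}$ on.

Since $\PP(A_k)\le\frac34$, almost surely only finitely many stages are entered. Thus $P$ is defined on $[0,T]$, and $0\le P\le G+2$. On the $k$-th active interval put
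\[
\Theta=-\lambda_k,\qquad R=c-mP(t-)-G\theta_k,\qquad\tilde c=c .
\]
Elsewhere put $\Theta=0$, $R=1$ and $\tilde c=1+mP(t-)$. These processes are predictable, and $1\le R\le c$. Hence
\[
J_0(x;u)=\frac12\E\Big[\int_0^TRu^2dt+P(T)X(T)^2\Big]
\]
satisfies Assumptions \ref{A2} and \ref{A3}.

On the $k$-th active interval the drift of $PX^2$ is
\[
c\lambda_k^2X^2+2Ga_kXu+(mP+G\theta_k)u^2,
\]
and elsewhere it is $mPu^2$. Adding $Ru^2$ gives $\tilde c(u-\Theta X)^2$ in both cases. Apply It\^o's formula on $[0,t_k]$, localize, and let $k\to\infty$. As $P$ is bounded and $\E\sup_tX^2<\infty$, we find
\[
J_0(x;u)=x^2+\frac12\E\int_0^T\tilde c\,(u-\Theta X(t-))^2dt .
\]
Let $d\bar X=\Theta\bar X(t-)dM$ with $\bar X(0)=1$, and let $\bar u=\Theta\bar X(t-)$. By \eqref{small}, $m\int_0^T\Theta^2dt\le\frac1{16}$. So $\bar X$ is a martingale with $\E\bar X(t)^2\le2$, and $\bar u$ is admissible. The optimal pair for $J_0$ is therefore $x(\bar X,\bar u)$, and the minimum is $x^2$.

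\emph{Step 3: failure of (b).} Let $\mathcal E_k$ be the stochastic exponential, over $(t_k,t_k+h_k]$, of $-\lambda_k\iint_{E\setminus(E_0\cup E_k)}\gamma\,d\tilde\mu$. It has mean $1$ and variance at most $e^{1/16}-1\le\frac18$. Hence $\PP(\mathcal E_k\ge\frac12)\ge\frac12$. Let $S_k$ be the intersection of the following four independent events:
\begin{itemize}
\item $\mu$ has exactly one atom in $E_0\times(t_k,t_k+h_k]$;
\item $\mu$ has no atom in $E_k\times(t_k,t_k+h_k]$;
\item $\mathcal E_k\ge\frac12$;
\item $A_k$ occurs.
\end{itemize}
The events $S_k$ are independent, and $\PP(S_k)\ge\frac14n_0e^{-n_0-1}h_k$.

If stage $k$ is entered and $S_k$ occurs, then stage $k+1$ is entered, and
\[
\bar X(t_{k+1})=\bar X(t_k)\,(1-\lambda_k\gamma(e))\exp\Big(\lambda_kh_k\int_{E_0\cup E_k}\gamma\,d\nu\Big)\mathcal E_k,
\]
where $e$ is the mark of the atom in $E_0$. Thus $|\bar X(t_{k+1})|\ge g_k|\bar X(t_k)|$, where $g_k=\lambda_k\eps_0/4\ge2$. By \eqref{G} and \eqref{choice}, $g_k^p\,\PP(S_k)\ge2$. With $\ell_k=g_1\cdots g_k$ it follows that
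\begin{equation}\label{tail}
\PP\big(|\bar X(t_{k+1})|\ge\ell_k\big)\ge2^k\ell_k^{-p}.
\end{equation}
Since $\bar X$ is a martingale, $\E|\bar X(T)|^p=\infty$. So (b) fails.

\emph{Step 4: failure of (c).} Let $\V$ be the value function for $J=J_0+\E\psi(X(T))$. This cost again satisfies Assumptions \ref{A2} and \ref{A3}. Put $\Delta(x)=\V(x)-x^2$. Because $J_0$ is quadratic and $R\ge1$,
\[
J_0(x;u)-x^2\ge\frac12\E\int_0^T|u-x\bar u|^2dt=\frac1{2m}\E|X(T)-x\bar X(T)|^2 .
\]
Together with \eqref{psi}, this gives the lower bound in
\begin{equation}\label{two}
c^{-1}\E\psi(x\bar X(T))\le\Delta(x)\le\E\psi(x\bar X(T)).
\end{equation}
The upper bound comes from the control $x\bar u$.

Let $x_k=2/\ell_k$. By \eqref{two}, Jensen's inequality and \eqref{tail},
\[
\Delta(x_k)\ge c^{-1}\psi(2)\,2^k(x_k/2)^p .
\]
Hence $\limsup_{x\downarrow0}x^{-p}\Delta(x)=\infty$.

On the other hand, $\Theta$ is bounded on $[0,t_{k+1}]$. So $\bar X(t_{k+1})$ has moments of all orders, and it is determined by the first $k$ stages. We may thus choose $y_k\in(0,1/k]$ with $\E\psi(y_k\bar X(t_{k+1}))\le y_k^p/k$. By \eqref{choice} and \eqref{small},
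\[
\E|\bar X(T)-\bar X(t_{k+1})|^2\le\sum_{j>k}G\theta_j\le y_k^p .
\]
Now \eqref{psi} and \eqref{two} give $\Delta(y_k)\le2y_k^p/k+y_k^{p+2}$. Hence $\liminf_{x\downarrow0}x^{-p}\Delta(x)=0$.

If $\V$ were in $\mathcal C^p$, then $\Delta$ would be a polynomial of degree less than $p$ plus $O(|x|^p)$. The lower limit forces this polynomial to vanish, which contradicts the upper limit. So (c) fails. \qed

\subsection{Completion of the Proof of Theorem \ref{second}}

(i) Suppose that $\gamma\notin L^{p'}(\nu)$. By duality there are bounded functions $\varphi_k\ge0$, supported on sets of finite measure, with $\|\varphi_k\|_{\nu,p}=1$ and $\int\gamma\varphi_k\,d\nu\ge2^k$. Take disjoint intervals $I_k\subset[0,T]$ so short that $|I_k|^{1-2/p}\|\varphi_k\|_{\nu,2}^2\le1$, and set
\[
\varphi(t,e)=\sum_k2^{-k}|I_k|^{-1/p}1_{I_k}(t)\varphi_k(e),\qquad\xi=\int_0^T\!\!\int_E\varphi\,d\tilde\mu .
\]
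The deterministic function $\varphi$ lies in $L^2(d\nu\,dt)\cap L^p(d\nu\,dt)$. Kunita's inequality \cite{K} bounds $\|\xi\|_{L^p(\Omega)}$ by a multiple of the sum of these two norms, so $\xi\in L^p(\Omega)$.

Take $l=u^2/2$, $\Phi(x)=x^2/2$ and initial state $0$. Let $f$ vanish before $T$, with $f(T)=(-\xi,0)$. Then $f\in\LL^p$, and the cost is
\[
\E\int_0^T\Big[\frac{1+m}2u^2-u\int_E\gamma\varphi\,d\nu\Big]dt .
\]
Its minimizer $u=(1+m)^{-1}\int\gamma\varphi\,d\nu$ satisfies $\int_{I_k}u^pdt\ge(1+m)^{-p}$ for every $k$. Thus $Z^{0,f}\notin\LL^p$, while $Z^{0,0}=0$.

(ii) Suppose that $\gamma\notin L^1(\nu)$. Take $G=1$, and choose sets $E_k$ as above with $\theta_k\le2^{-k}$, $a_k\ge k$ and $h_k<t_{k+1}-t_k$. Step 2 applies without change. On the $k$-th active interval $|\bar u|=\lambda_k|\bar X(t-)|$, and $\lambda_k\to\infty$. With positive probability stage $k$ is entered with $\bar X(t_k)\ne0$. Indeed, it suffices that for each $j<k$ the event $A_j$ occurs and that no atom falls in the set $E_j\cup\{\lambda_j\gamma=1\}$, which has finite measure, during $(t_j,t_j+h_j]$. So the estimate fails for $x=1$, $x'=0$ and every $C$. \qed

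\subsection{Proof of Theorem \ref{brown}}

Choose a positive function $h\in L^2(0,T)$ that belongs to no $L^q(0,\eps)$ with $q>2$ and $\eps>0$. For instance, let $h(t)=t^{-1/2}/|\log t|$ near $0$. Let $\tau$ be the minimum of $T$ and the exit time of $\int_0^\cdot h\,dW$ from $(-1,1)$. Put $\eta=h1_{[0,\tau]}$ and $\xi=\int_0^T\eta\,dW$. Then $|\xi|\le1$. Since $\PP(\tau>t)\to1$ as $t\downarrow0$, the process $\eta$ belongs to no $L^q(dt\,d\PP)$ with $q>2$.

Take $l=\frac12u^2+\psi(u)$ and $\Phi=\frac12(x_2-\xi x_1)^2$. For the initial state $(x,0)$, the It\^o isometry gives
\[
J=\frac{x^2}4\E\xi^2+\E\int_0^T\Big[\Big(u-\frac{x\eta}2\Big)^2+\psi(u)\Big]dt .
\]
The optimal control solves $2u+\psi'(u)=x\eta$. It vanishes for $x=0$ and satisfies $|u|\ge|x|\eta/3$. So the estimate in (b) fails for every $p>2$.

By \eqref{psi}, the function $\Delta(x)=\V(x,0)-\frac14x^2\E\xi^2$ lies between $\frac12\E\int\psi(x\eta/2)dt$ and $\E\int\psi(x\eta/2)dt$. Dominated convergence gives $\Delta(x)=o(x^2)$. If $\V\in\mathcal C^p$ for some $p>2$, then $\Delta(x)=O(|x|^{p\wedge3})$. The set $\{\eta\ge4/x\}$ then has $dt\,d\PP$-measure $O(x^{p\wedge3})$ as $x\downarrow0$. This puts $\eta$ in $L^q$ for $2<q<p\wedge3$, a contradiction. \qed

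\section{Application}

Let $E=[-1,1]\setminus\{0\}$, and let $\nu$ be a L\'evy measure on $E$. Consider on $\R^d$ the controlled Cauchy problem
\[
\left\{\begin{aligned}
dy={}&\big[\partial_i(a^{ij}\partial_jy)+b^i\partial_iy+cy+u\big]dt+\big[\partial_i(\eta^iy)+\rho y\big]dW\\
&+\int_Ee\,\big[\lambda y(t-)+u\big]\tilde\mu(de,dt),\\
y(0)={}&x\in L^2(\R^d).
\end{aligned}\right.
\]
This is a variant of the example in \cite[Section 8]{TM}, with infinite activity allowed and with no control in the Brownian term.

\begin{ass}
The coefficients $a,b,c,\eta,\rho,\lambda$ and the distributional divergence of $\eta$ are bounded, and jointly measurable for the predictable $\sigma$-field and the Borel $\sigma$-field of $\R^d$. The matrix $a$ is symmetric, and $2a\ge\kappa I+\eta\eta^*$ for some $\kappa>0$.
\end{ass}

Take $V=H^1(\R^d)$, $H=U=\mathscr U=L^2(\R^d)$ and $\gamma(e)=|e|$. The operator $By=\partial_i(\eta^iy)+\rho y$ is bounded from $V$ to $H$, and
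\[
(By,y)=\int_{\R^d}\big(\tfrac12\operatorname{div}\eta+\rho\big)y^2dz .
\]
Hence Assumption \ref{A1} holds for every $p$. Consider the cost
\[
\E\Big[\int_0^T\big(|y(t)|^2+|u(t)|^2\big)dt+\sqrt{1+|y(T)-y_d|^2}\,\Big],
\]
where the target $y_d\in L^2(\Omega,\mathscr F_T;H)$ is arbitrary. It satisfies Assumptions \ref{A2} and \ref{A3}. Theorems \ref{main} and \ref{second} give the following conclusions.
\begin{enumerate}
\item If $\int|e|\,\nu(de)<\infty$, in particular if $\nu$ is finite, then $\V$ is infinitely Fr\'echet differentiable on $L^2(\R^d)$. Moreover, $|u^x(t)-u^{x'}(t)|\le C|y^x(t)-y^{x'}(t)|$ almost everywhere.
\item If $\nu(de)=|e|^{-2}de$, then $\V$ is still infinitely differentiable.
\item If $\nu(de)=|e|^{-1-\alpha}de$ with $1<\alpha<2$, then $\V\in\mathcal C^p$ for $2<p<\alpha/(\alpha-1)$. For the same $p$, the optimal pair is a Lipschitz function of $x$ in the norm of $\LL^p$.
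\end{enumerate}
A particular problem may of course be smoother than this. In the last case, however, Theorem \ref{main} provides a scalar problem driven by the same noise whose value function is not in $\mathcal C^{\alpha/(\alpha-1)}$.

\end{document}
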